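\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Dm}{D_{\min}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Minimax Estimation of the Indirect Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The indirect rate-distortion function (iRDF) gives the limit of lossy compression when the encoder sees only a noisy observation of the source. A neural estimator of the iRDF has been proposed with an asymptotic consistency guarantee, which leaves open how accurately the curve can be learned from $n$ samples. We answer this question up to logarithmic factors. Let the observation have an arbitrary distribution on the $p$-dimensional cube, let the distortion be bounded, and let the reduced distortion measure have H\"older smoothness $\beta$. For a finite reproduction alphabet, the minimax error at distance $\epsilon$ from the least achievable distortion is the smaller of one and $\epsilon^{-1}n^{-1/2}+\epsilon^{-2}n^{-\kappa}+\epsilon^{-2-p/\beta}n^{-1}$, where $\kappa=\min\{2\beta/p,\,4\beta/(4\beta+p)\}$. A single multiscale estimator attains this error along the whole curve, and no estimator does better, even for binary classification. For fixed $\epsilon$ the rate is $n^{-\min\{1/2,2\beta/p\}}$, which we also attain for continuous reproduction alphabets. Without any smoothness, the estimator remains strongly consistent.
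\end{abstract}

\section{Introduction}
In the indirect source coding problem of Dobrushin and Tsybakov \cite{dt}, an encoder compresses an observation $X$, while the reproduction $Y$ is judged against a hidden source $S$ through a distortion measure $d(S,Y)$. The best trade-off is the indirect rate-distortion function (iRDF) $R(D)$, which also serves as a benchmark for task-oriented coding \cite{enttsel}. It equals the ordinary rate-distortion function (RDF) of $X$ under the reduced distortion measure \cite{dt,wits}
\begin{align*}
\bar d(x,y)=E[d(S,y)\mid X=x].
\end{align*}
The curve begins at the Bayes risk $\Dm$, the distortion that remains when $X$ is not compressed.

Estimating the ordinary RDF from data has received much attention. Consistency is known for plug-in \cite{hk} and neural \cite{lei} estimators, and finite-sample bounds are known under squared error \cite{wgd}. The indirect problem is harder because $\bar d$ is an unknown regression function. Yu, Sun and Zhang \cite{ysz} learn $\bar d$ by a neural network and substitute it into a variational formula for the curve. Their main theorem asserts that the resulting estimator, NEIRD, is strongly consistent at each fixed slope. An analogous asymptotic result for the information bottleneck appears in \cite{chen}; see \cite{survey} for a survey. We know of no earlier convergence rate or minimax lower bound for the iRDF. If $\bar d$ has smoothness $\beta$ in $p$ variables, then bounding the error of substitution by the regression error gives at best the regression rate $n^{-\beta/(2\beta+p)}$ \cite{stone}.

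The theory of functional estimation suggests that the true rate should vary along the curve. Smooth integral functionals of a density can be estimated at rate $n^{-1/2}+n^{-4\beta/(4\beta+p)}$ \cite{bm,kp}. For the $L_1$ norm, which resembles $\Dm$, only logarithmic gains over the regression rate are possible \cite{lns}. An unknown distribution of $X$ is a further obstacle. It has been studied for the residual variance in \cite{dglw}, and in \cite{ap} under constant conditional variance and a design density bounded above and below. The iRDF involves a soft minimum that becomes a hard minimum as $D\downarrow\Dm$. Such smoothing is used in \cite{whitehouse} as a tool for inference on optimal values; here the smoothed quantity is itself the target.

In this work we determine the minimax error jointly in $n$ and in the gap $\epsilon=D-\Dm$. Put
\begin{align}\label{rho}
\gamma=\frac{\beta}{p},\qquad
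\kappa=\min\Big\{2\gamma,\frac{4\gamma}{1+4\gamma}\Big\},\qquad
\rho(n,\lambda)=\frac{\lambda}{\sqrt n}+\frac{\lambda^2}{n^{\kappa}}+\frac{\lambda^{2+1/\gamma}}{n}.
\end{align}
For finite reproduction alphabets, and with no assumption on the distribution of $X$, the error is $\min\{1,\rho(n,1/\epsilon)\}$ up to powers of $\log n$ (Theorems~\ref{upper} and~\ref{lower}). Up to such factors, the parametric rate is therefore attainable at a fixed small gap if and only if $\beta\ge p/4$, and the curve can be learned down to the gap $n^{-\beta/(2\beta+p)}$ and no further. All three terms are needed. For $\beta=1$ and $p=3$, they dominate in turn as $\epsilon$ decreases, with transitions at $\epsilon=n^{-1/14}$ and $n^{-1/7}$. Our estimator is not neural, but the lower bound applies to every estimator, including NEIRD.

We use several existing ideas. The variational starting point is that of \cite{ysz}. Estimating the terms of a Taylor expansion from independent observations is a known way to remove bias \cite{robins,kl,deep}, and discarding some combinations of resolutions goes back to \cite{kp,robins}. Our interpolation uses barycentric spanners \cite{ak}. The lower bound uses random sign perturbations \cite{bm}, moment matching \cite{lns}, and priors on the masses of rare symbols \cite{wy,zeng}. The main new steps are to give each observation an effective sample size (Proposition~\ref{weights}), and to show that the Taylor terms of all orders and resolutions can then be truncated at a total cost of only the three terms in \eqref{rho} (Propositions~\ref{words} and~\ref{functional}).

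\section{Problem Formulation}
We observe $n$ i.i.d.\ pairs $(S_i,X_i)$ from an unknown law $P_{S,X}$. The source alphabet is arbitrary, $X\in[0,1]^p$, and the known distortion measure takes values in $[0,1]$. Give the reproduction alphabet $\mathcal Y$ the distance $\sup_s|d(s,y)-d(s,y')|$ and its Borel sets. We assume that for some $q\ge1$ and every $\delta\in(0,1]$ it has a $\delta$-net $\mathcal Y_\delta$ with at most $(q/\delta)^q$ letters. This covers finite alphabets and Lipschitz distortions on bounded Euclidean sets, such as squared error after rescaling. Logarithms are natural.

Fix $\beta,B>0$ and let $k_0=\lceil\beta\rceil-1$. The class $\mathcal P$ consists of the laws for which every $\bar d(\cdot,y)$ has a version $[0,1]^p\to[0,1]$ whose partial derivatives of orders $1,\dots,k_0$ are bounded by $B$, and whose partial derivatives of order $k_0$ are $(\beta-k_0)$-H\"older with constant $B$. The marginal $P_X$ is unrestricted.

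With infima over Markov chains $S\leftrightarrow X\leftrightarrow Y$, define
\begin{align*}
\Dm=\inf E\,d(S,Y),\quad
R(D)=\inf_{E\,d(S,Y)\le D}I(X;Y),\quad
F(\lambda)=\inf\{I(X;Y)+\lambda E\,d(S,Y)\}.
\end{align*}
The function $F$ is $1$-Lipschitz on $[0,\infty)$. Since $R$ is convex and nonincreasing,
\begin{align}\label{dual}
R(D)=\max_{\lambda\ge0}\,[F(\lambda)-\lambda D],\qquad D>\Dm.
\end{align}
Rounding $Y$ to $\mathcal Y_\delta$ does not increase $I(X;Y)$. Hence restricting the alphabet to $\mathcal Y_\delta$ raises $F(\lambda)$ by at most $\lambda\delta$, and $F(\lambda)\le\log|\mathcal Y_\delta|+\lambda(\Dm+\delta)$. For finite $\mathcal Y$ we may take $\delta=0$. As $R\ge0$, for $D\ge\Dm+\epsilon$ and $0<\epsilon\le1$ a maximizer in \eqref{dual} satisfies
\begin{align}\label{slope}
\lambda\le\frac{2\log|\mathcal Y_{\epsilon/2}|}{\epsilon},
\qquad\text{and}\qquad
\lambda\le\frac{\log|\mathcal Y|}{\epsilon}\quad\text{if $\mathcal Y$ is finite.}
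\end{align}

Our \emph{working alphabet} is $\mathcal Y$ if that set is finite, and $\mathcal Y_{1/n}$ otherwise. Let $M$ be its size, and define vectors in $[0,1]^M$ by
\begin{align*}
Z_i=(d(S_i,y))_y,\qquad g(x)=(\bar d(x,y))_y=E[Z_i\mid X_i=x].
\end{align*}
We write $\|\cdot\|$ for the maximum norm. On the working alphabet, the standard variational formula \cite{csiszar,ysz} reads
\begin{align}\label{var}
F(\lambda)=\min_Q E\,\varphi_{Q,\lambda}(g(X)),\qquad
\varphi_{Q,\lambda}(v)=-\log\sum_yQ(y)\e^{-\lambda v_y},
\end{align}
where $Q$ ranges over probability vectors. For infinite $\mathcal Y$ it holds up to an error $\lambda/n$.

Throughout, $\ell=\log n$. Constants $c,C>0$ may change from line to line. They depend only on $p,\beta,B,q$, and on $|\mathcal Y|$ when it is finite, and $n$ exceeds a constant of the same kind. The notation $a\lesssim b$ means $a\le C\ell^Cb$.

\section{Multiscale Estimator and Error Analysis}
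This section constructs the Multiscale Estimator of Indirect Rate Distortion (MEIRD) and bounds its error.

\subsection{Local Approximation of Reduced Distortion Measure}
Let $L=\lceil\ell/\log\ell\rceil$, and let $\mathcal T$ be the set of powers of two in $[1,n]$. Give each index $i\le n$ an independent uniform \emph{color} in $\{0,\dots,L+1\}$. For every nonzero color and every $t\in\mathcal T$ we need an estimate of $g(X_i)$ that averages about $t$ samples of that color. Its bias is governed by an effective sample size $N_i$, which can be small for only a few indices.

\begin{prop}\label{weights}
From any points $X_1,\dots,X_n$ one can compute numbers $N_i\in[1,n]$ with
\begin{align}\label{harm}
\sum_{i=1}^n 1/N_i\lesssim1
\end{align}
such that the following holds with probability at least $1-n^{-5}$ over the colors. For $1\le a\le L+1$ and $t\in\mathcal T$ there are weights $w^{a,t}_{ij}$, computed from the points and colors and vanishing unless $j$ has color $a$, with
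\begin{align}\label{sums}
|w^{a,t}_{ij}|\le1/t,\qquad\sum_j|w^{a,t}_{ij}|\le C,\qquad\sum_i|w^{a,t}_{ij}|\lesssim1,
\end{align}
and, for every law in $\mathcal P$,
\begin{align}\label{bias}
\Big\|\sum_jw^{a,t}_{ij}g(X_j)-g(X_i)\Big\|\le C(t/N_i)^\gamma.
\end{align}
\end{prop}

\begin{proof}
Let $\pi(x)\in\mathbb R^J$ list the monomials of degree at most $k_0$. Every set of at least $J$ indices contains a \emph{base}: a subset of $J$ indices whose vectors $\pi(X_j)$ represent every $\pi(X_i)$ of the set with coefficients in $[-1,1]$. Indeed, choose among the vectors a basis of their span with maximal volume, apply Cramer's rule, and pad with zero coefficients if necessary.

Let $h_*$ be the largest power of two with $h_*^p\le1/n$. List the indices so that those in any dyadic cube of side at least $h_*$ are consecutive. Fix $t$, and put $m_0=\lceil7(L+2)^J\ell\rceil$ and $m=tm_0$.

A \emph{round} cuts the current list into consecutive groups of size $2Jm$ and \emph{abandons} the fewer than $2Jm$ indices left over. From each group it removes $m$ bases in succession, each a base of what then remains. The other $Jm$ indices of the group are \emph{served}: each is represented by every one of these $m$ disjoint bases. The removed indices, in their original order, form the next list. The list at least halves, so after at most $C\ell$ rounds every index has been served or abandoned.

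The \emph{side} of a group is the side $h\ge h_*$ of the smallest admissible dyadic cube containing its points. Let $h_{i,t}$ be the side of the group serving $i$, and let $h_{i,t}=1$ if $i$ is abandoned. A group of side $h>h_*$ contains two consecutive indices lying in different cubes of side $h/2$. So a round has at most $(2/h)^p$ such groups, and at most $n$ groups of side $h_*$. The sum of $h^p$ over the groups of a round is thus at most $C\ell$, which gives $\sum_ih_{i,t}^p\le Cm\ell^2$. Define
\begin{align*}
1/N_i=\max\Big\{1/n,\ \max_{t\in\mathcal T}h_{i,t}^p/t\Big\}.
\end{align*}
Then $\sum_i1/N_i\le1+Cm_0\ell^3$, proving \eqref{harm}.

The colors have not been used so far. Split the bases of each group into $t$ batches of size $m_0$. A given batch has no base entirely of color $a$ with probability $(1-(L+2)^{-J})^{m_0}\le n^{-7}$. There are at most $n$ batches for each $t$. With probability at least $1-n^{-5}$, therefore, every batch has a base of every nonzero color. Select one base of color $a$ from each batch. For a served index $i$, let $(w^{a,t}_{ij})_j$ be the average of its $t$ coefficient vectors in the selected bases of its group. For an abandoned index use zero weights.

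Disjointness of the bases gives $|w^{a,t}_{ij}|\le1/t$, and absolute row sums are at most $J$. In each round an index $j$ helps to serve at most $Jm$ indices, so absolute column sums are at most $Cm_0\ell$. For a served index the weights reproduce polynomials of degree $k_0$. Taylor's theorem on the cube of its group then bounds the left side of \eqref{bias} by $Ch_{i,t}^\beta\le C(t/N_i)^\gamma$. For an abandoned index the left side is at most $1=h_{i,t}^\beta$.
\end{proof}

\subsection{MEIRD Algorithm}
For $\lambda\ge1$, call $\varphi:[0,1]^M\to\mathbb R$ \emph{$\lambda$-regular} if it extends holomorphically to the points $v+z$ with $v\in[0,1]^M$, $z\in\mathbb C^M$, $\|z\|<1/(4\lambda)$, and satisfies $|\varphi(v+z)-\varphi(v)|\le2$ there. The function $\varphi_{Q,\lambda}$ is $\max\{\lambda,1\}$-regular, because adding $z$ multiplies the sum in \eqref{var} by a number within $\e^{1/4}-1<1/2$ of one.

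A $\lambda$-regular function has an expansion in symmetric multilinear forms,
\begin{align}\label{taylor}
\varphi(v+z)=\varphi(v)+\sum_{k\ge1}A_{v,k}[z,\dots,z],\qquad
|A_{v,k}[z_1,\dots,z_k]|\le2(11\lambda)^k\prod_a\|z_a\|.
\end{align}
To get the bound, take unit vectors $z_a$, apply Cauchy's formula to $\varphi(v+\sum_a\zeta_az_a)-\varphi(v)$ on $|\zeta_a|<1/(4\lambda k)$, and use $k^k/k!\le\e^k$. In particular, $\varphi$ is $22\lambda$-Lipschitz on the cube.

We first estimate $E\,\varphi(g(X))$ for a $\lambda$-regular $\varphi$. Let $\nu$ be the smallest power of two with $\nu\ge\lambda\ell^2$, and put
\begin{align*}
V_i^{a,t}=\sum_jw^{a,t}_{ij}Z_j.
\end{align*}
Let $I_0$ be the set of indices of color $0$. For $i\in I_0$, let $t_i^*$ be the largest element of $\mathcal T$ not exceeding $\min\{\nu^2,N_i^{2\gamma/(1+2\gamma)}\}$. The \emph{pilot} $v_i$ is $V_i^{L+1,t_i^*}$ clipped to $[0,1]^M$. Call $i$ \emph{dense} if $N_i\ge\nu^{2+1/\gamma}$, in which case $t_i^*=\nu^2\le n$. For dense $i$ and $1\le a\le L$, define the increments
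\begin{align}\label{inc}
U_i^{a,1}=Z_i-V_i^{a,1},\qquad
U_i^{a,t}=V_i^{a,t/2}-V_i^{a,t}\quad(t=2,4,\dots,\nu^2),\qquad
U_i^{a,\infty}=V_i^{a,\nu^2}-v_i.
\end{align}
For each $a$ they add up to $Z_i-v_i$. We insert them into \eqref{taylor}, using color $a$ in the $a$th argument, and keep only the combinations that are not too noisy.

A \emph{word} is a sequence $\tau=(t_1,\dots,t_k)$ of length $k=|\tau|\in\{1,\dots,L\}$ with letters in $\{1,2,4,\dots,\nu^2,\infty\}$. Let $t_{(1)}\le\dots\le t_{(j)}$ be its finite letters. Its bias and noise will be measured by
\begin{align*}
b_N(\tau)=\prod_{a=1}^{j}\nu\Big(\frac{t_{(a)}}N\Big)^{\gamma},\qquad
\sigma(\tau)=\nu\prod_{a=2}^{j}\frac{\nu}{\sqrt{t_{(a)}}},
\end{align*}
where empty products equal one. The word is \emph{retained at $N$} if at most one letter equals $1$ and $\sigma(\tau)\le\sqrt N\rho(N,\nu)$. Set
\begin{align}\label{est}
\widehat\varphi_i=\varphi(v_i)+\sum_{\tau\text{ retained at }N_i}A_{v_i,k}\big[U_i^{1,t_1},\dots,U_i^{k,t_k}\big],\qquad
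\widehat E(\varphi)=\frac1{|I_0|}\sum_{i\in I_0}\widehat\varphi_i,
\end{align}
omitting the sum over words if $i$ is not dense. If $I_0$ is empty or the construction of the weights fails, put $\widehat E(\varphi)=0$.

Next we estimate $F$ on a grid $\Lambda$. For finite $\mathcal Y$, let $\Lambda$ consist of the multiples of $1/n$ in $[0,n]$. Let $\mathcal Q$ consist of the probability vectors whose entries are multiples of $1/(nM)$, and put
\begin{align}\label{Ffin}
\widehat F(\lambda)=\min_{Q\in\mathcal Q}\widehat E(\varphi_{Q,\lambda}).
\end{align}
For infinite $\mathcal Y$, fix a gap $\epsilon\in(0,1]$ and a number $\lambda_0\ge1$ exceeding the first bound in \eqref{slope}. Let $\Lambda$ consist of the multiples of $1/n$ in $[0,\lambda_0]$, and let $k_1=\lceil\e^{\lambda_0}(\ell+\lambda_0)\rceil$. For a $k$-tuple $\mathbf y$ of working letters let $\psi_{\mathbf y,\lambda}(v)=\prod_{a\le k}(1-\e^{-\lambda v_{y_a}})$, and put
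\begin{align}\label{Finf}
\widehat F(\lambda)=\min_Q\sum_{k=1}^{k_1}\frac1k\sum_{\mathbf y}Q^{\otimes k}(\mathbf y)\,\widehat E(\psi_{\mathbf y,\lambda}).
\end{align}

Algorithm~\ref{alg} turns $\widehat F$ into a curve. Its penalty is $\operatorname{pen}(\lambda)=\ell^{C_0}\rho(n,\max\{\lambda,1\})$, where $C_0$ is a sufficiently large constant. The last two steps protect against a failure of the smoothness assumption.

\begin{algorithm}[ht]
\caption{Multiscale Estimator of Indirect Rate Distortion}\label{alg}
\begin{algorithmic}[1]
\STATE Color the indices and compute the $N_i$ and the weights of Proposition~\ref{weights}.
\STATE Compute $\widehat F(\lambda)$ for $\lambda\in\Lambda$ by \eqref{Ffin} or \eqref{Finf}.
\STATE Put $\widehat R_0(D)=\max\{0,\ \max_{\lambda\in\Lambda}[\widehat F(\lambda)-\operatorname{pen}(\lambda)-\lambda D]\}$.
\STATE Let $[X]$ be the cell of $X$ in the finest dyadic grid with at most $n^{1/4}$ cells. Compute \eqref{var} for the empirical law of $(S,[X])$, call it $\widetilde F$, and put $\widetilde R(D)=\sup_{\lambda\ge0}[\widetilde F(\lambda)-\lambda D]$.
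\STATE \textbf{Return} $\widehat R(D)$, the value $\widehat R_0(D)$ clipped to $[\widetilde R(D+1/\ell),\widetilde R(D-1/\ell)]$.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}
We begin by showing that every discarded word has small bias. This explains why Taylor terms of order three and higher add no further terms to \eqref{rho}.

\begin{prop}\label{words}
If $N\ge\nu^{2+1/\gamma}$ and $\tau$ is not retained at $N$, then $b_N(\tau)\le\rho(N,\nu)$.
\end{prop}

\begin{proof}
Put $u=\nu^{2+1/\gamma}/N\le1$. Each of the $j$ factors of $b_N(\tau)$ is at most $u^\gamma$. If two letters equal $1$, then $b_N(\tau)\le\nu^2N^{-2\gamma}\le\nu^2N^{-\kappa}$. If $j\gamma\ge1$, then $b_N(\tau)\le u$. Both bounds are at most $\rho(N,\nu)$.

In the remaining case $j\gamma<1$ and $\sigma(\tau)/\sqrt N>\rho(N,\nu)$, which forces $j\ge2$. Write the geometric mean of $t_{(2)},\dots,t_{(j)}$ as $N/K$. It is at least $t_{(1)}$, so
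\begin{align*}
b_N(\tau)\le\nu^jK^{-j\gamma},\qquad\sigma(\tau)/\sqrt N=\nu^jK^{(j-1)/2}N^{-j/2}.
\end{align*}
One right side decreases in $K$ and the other increases. Equating them gives
\begin{align}\label{cross}
\min\{b_N(\tau),\sigma(\tau)/\sqrt N\}\le\nu^jN^{-e_j},\qquad e_j=\frac{j^2\gamma}{j-1+2j\gamma}.
\end{align}
With $\vartheta=(j-2)\gamma\in[0,1]$, we also have
\begin{align*}
\rho(N,\nu)\ge(\nu^2N^{-\kappa})^{1-\vartheta}u^\vartheta=\nu^jN^{-f_j},\qquad f_j=\kappa+\vartheta(1-\kappa).
\end{align*}
We claim that $e_j\ge f_j$. If $\gamma\ge1/4$, then $f_j=(j+2)\gamma/(1+4\gamma)$, and
\begin{align*}
j^2(1+4\gamma)-(j+2)(j-1+2j\gamma)=(j-2)(2j\gamma-1)\ge0.
\end{align*}
If $\gamma<1/4$, then $f_j=\gamma(j-2\gamma(j-2))$, and
\begin{align*}
j^2-(j-2\gamma(j-2))(j-1+2j\gamma)&=j(1-4\gamma)-2\gamma(j-2)(1-2j\gamma)\\
&\ge(1-4\gamma)(j-2\gamma(j-2))\ge0.
\end{align*}
So the minimum in \eqref{cross} is at most $\rho(N,\nu)$. Its second entry exceeds $\rho(N,\nu)$, and the result follows.
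\end{proof}

\begin{prop}\label{functional}
Let $\Phi$ be a finite family in which each $\varphi$ is $\lambda_\varphi$-regular. For every law in $\mathcal P$, with probability at least $1-n^{-3}$,
\begin{align*}
|\widehat E(\varphi)-E\,\varphi(g(X))|\lesssim\sqrt{\log(2|\Phi|)}\;\rho(n,\lambda_\varphi)\qquad\text{for all }\varphi\in\Phi.
\end{align*}
\end{prop}

\begin{proof}
\emph{1) Preliminary bounds.} Outside an event of probability $Cn^{-5}$, the weights exist, $|I_0|\ge n/(2L+4)$, and
\begin{align}\label{noise}
\Big\|V_i^{a,t}-\sum_jw^{a,t}_{ij}g(X_j)\Big\|\le C\sqrt{\ell/t}\qquad\text{for all }i,a,t.
\end{align}
Here we used Hoeffding's inequality, $\sum_j(w^{a,t}_{ij})^2\le C/t$ and $\log M\le C\ell$. Given the colors, the points $X_i$ with $i\in I_0$ are i.i.d. Hence, outside a further event of probability $n^{-5}$, every $\varphi\in\Phi$ satisfies
\begin{align*}
\Big|\frac1{|I_0|}\sum_{i\in I_0}\varphi(g(X_i))-E\,\varphi(g(X))\Big|\lesssim\lambda_\varphi\sqrt{\log(2|\Phi|)/n}.
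\end{align*}
Fix $\varphi$ and write $\lambda=\lambda_\varphi$. Since $\rho(n,\nu)\lesssim\rho(n,\lambda)$, it remains to show that
\begin{align}\label{goal}
\Big|\sum_{i\in I_0}\big[\widehat\varphi_i-\varphi(g(X_i))\big]\Big|\lesssim\sqrt{\log(2|\Phi|)}\;n\rho(n,\nu).
\end{align}
Because $\kappa<1$, the function $N\rho(N,\nu)$ is nondecreasing in $N$. So \eqref{harm} gives
\begin{align}\label{budget}
\sum_i\rho(N_i,\nu)\lesssim n\rho(n,\nu),\qquad
\sum_iN_i\rho(N_i,\nu)^2\lesssim(n\rho(n,\nu))^2.
\end{align}

\emph{2) Indices that are not dense.} For every $i\in I_0$ we have $(t_i^*/N_i)^\gamma\le(t_i^*)^{-1/2}$, so \eqref{bias} and \eqref{noise} give $\|v_i-g(X_i)\|\le C\sqrt{\ell/t_i^*}$. If $i$ is not dense, the Lipschitz bound yields
\begin{align*}
|\widehat\varphi_i-\varphi(g(X_i))|\le C\nu N_i^{-\gamma/(1+2\gamma)}
=C\Big(\frac{\nu^{2+1/\gamma}}{N_i}\Big)^{\gamma/(1+2\gamma)}\le C\rho(N_i,\nu),
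\end{align*}
since the fraction in parentheses exceeds one. By \eqref{budget}, these indices contribute $\lesssim n\rho(n,\nu)$.

\emph{3) Bias at dense indices.} Let $\mathcal G$ be generated by all points $X_j$, all colors, and the vectors $Z_j$ of color $L+1$. Put $u_i^{a,t}=E[U_i^{a,t}\mid\mathcal G]$. For each $a$ these means add up to $g(X_i)-v_i$. By \eqref{bias} and \eqref{noise},
\begin{align}\label{sizes}
\|u_i^{a,t}\|\le C\Big(\frac t{N_i}\Big)^\gamma\le\frac C\nu\quad(t<\infty),\qquad
\|u_i^{a,\infty}\|\le\frac{C\sqrt\ell}\nu,\qquad
\|U_i^{a,t}\|\le\frac{C\sqrt\ell}{\sqrt{\min\{t,\nu^2\}}}.
\end{align}
Let $\eta=C_1\lambda\sqrt\ell/\nu\le C_1\ell^{-3/2}$, with $C_1$ a large constant. If a dense index exists, there are at most $2\ell$ possible letters. For large $n$ there are then at most $(2\ell)^{L+1}\le n^2$ words, and
\begin{align}\label{geom}
\sum_\tau\eta^{|\tau|}\le1,\qquad2\sum_{k>L}\eta^k\le\ell^{-L}\le1/n.
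\end{align}
By \eqref{taylor} and multilinearity, $\varphi(g(X_i))$ is within $1/n$ of
\begin{align*}
\varphi(v_i)+\sum_{\text{all }\tau}A_{v_i,k}\big[u_i^{1,t_1},\dots,u_i^{k,t_k}\big].
\end{align*}
By \eqref{sizes}, the term of $\tau$ has absolute value at most $2\eta^kb_{N_i}(\tau)$. Proposition~\ref{words} and \eqref{geom} show that the discarded words contribute at most $2\rho(N_i,\nu)$ together. Summing over $i$ again gives $\lesssim n\rho(n,\nu)$.

\emph{4) Noise at dense indices.} It remains to compare the retained terms in \eqref{est} with the same terms evaluated at the means. Fix a word $\tau$ with at most one letter $1$. Let $I_\tau$ be the set of dense indices $i$ for which $\tau$ is retained at $N_i$; this set is $\mathcal G$-measurable. Order the $k$ arguments by nondecreasing letter, and replace $U$ by $u$ one argument at a time in that order. Summed over $I_\tau$, the change at argument $a$ has the form
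\begin{align}\label{lin}
\sum_{i\in I_\tau}\Gamma_i\big(U_i^{a,t_a}-u_i^{a,t_a}\big)=\sum_j\sum_{i\in I_\tau}W_{ij}\,\Gamma_i\big(Z_j-g(X_j)\big).
\end{align}
The linear functional $\Gamma_i$ is $A_{v_i,k}$ with the earlier arguments fixed at their means and the later ones at their random values. The matrix $W$ is read off from \eqref{inc}. By \eqref{sums}, its absolute row and column sums are $\lesssim1$.

The first argument in the order is never a later argument. Thus \eqref{taylor} and \eqref{sizes} imply
\begin{align}\label{Gam}
\max_{i\in I_\tau}\ \sup_{\|z\|\le1}|\Gamma_i(z)|\le2\eta^k\nu\prod_{a'\text{ later}}\frac{\nu}{\sqrt{\min\{t_{a'},\nu^2\}}}\le2\eta^k\sigma(\tau).
\end{align}
No later argument has letter $1$, so given $\mathcal G$ each later argument depends only on vectors $Z_j$ of its own color. Condition on $\mathcal G$ and on those vectors. This fixes every $\Gamma_i$, and hence determines whether \eqref{Gam} holds. The vectors $Z_j-g(X_j)$ that appear in \eqref{lin} have color $a$ or $0$. They remain independent and centered, with norm at most one. When \eqref{Gam} holds, the $j$th summand is bounded by $c_j=2\eta^k\sigma(\tau)\sum_{i\in I_\tau}|W_{ij}|$, and
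\begin{align*}
\sum_jc_j^2\lesssim\eta^{2k}\sigma(\tau)^2|I_\tau|\le\eta^{2k}\sum_{i\in I_\tau}N_i\rho(N_i,\nu)^2\lesssim\eta^{2k}(n\rho(n,\nu))^2.
\end{align*}
The three steps use the row and column sums, the retention rule, and \eqref{budget}; their constants do not depend on $k$.

Apply Hoeffding's inequality and a union bound over the at most $|\Phi|n^2L$ choices of $(\varphi,\tau,a)$. Outside a further event of probability $n^{-5}$, every sum \eqref{lin} has absolute value $\lesssim\eta^k\sqrt{\log(2|\Phi|)}\,n\rho(n,\nu)$. Summing over $a\le L$, and over $\tau$ by \eqref{geom}, proves \eqref{goal}.
\end{proof}

\begin{thm}\label{upper}
The output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] Let $\mathcal Y$ be finite. For every law in $\mathcal P$, with probability at least $1-n^{-2}$,
\begin{align*}
0\le R(D)-\widehat R(D)\lesssim\min\Big\{1,\ \rho\Big(n,\frac1{D-\Dm}\Big)\Big\}\qquad\text{for all }D>\Dm.
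\end{align*}
\item[(b)] Let $\mathcal Y$ be finite or infinite, fix $\epsilon\in(0,1]$, and allow constants to depend on $\epsilon$. For every law in $\mathcal P$, with probability at least $1-n^{-2}$,
\begin{align*}
\sup_{D\ge\Dm+\epsilon}|\widehat R(D)-R(D)|\lesssim n^{-\min\{1/2,\,2\beta/p\}}.
\end{align*}
\item[(c)] For every law $P_{S,X}$, whether or not it belongs to $\mathcal P$, almost surely $\widehat R\to R$ uniformly on $[\Dm+\delta,\infty)$ for every $\delta>0$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that for a law in $\mathcal P$, with probability at least $1-n^{-3}$,
\begin{align}\label{Ferr}
|\widehat F(\lambda)-F(\lambda)|\le\operatorname{pen}(\lambda)\qquad\text{for all }\lambda\in\Lambda.
\end{align}
Let $\mathcal Y$ be finite. For any $Q$, the numbers $\lceil(n-1)MQ(y)\rceil/(nM)$ sum to at most one. So some $Q'\in\mathcal Q$ satisfies $Q'\ge(1-1/n)Q$, and restricting \eqref{var} to $\mathcal Q$ costs at most $2/n$. Since $\log(|\mathcal Q||\Lambda|)\le C\ell$, Proposition~\ref{functional} gives \eqref{Ferr}.

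For infinite $\mathcal Y$, expanding the logarithm gives
\begin{align*}
\varphi_{Q,\lambda}(v)=\sum_{k\ge1}\frac1k\Big(\sum_yQ(y)(1-\e^{-\lambda v_y})\Big)^k
=\sum_{k\ge1}\frac1k\sum_{\mathbf y}Q^{\otimes k}(\mathbf y)\psi_{\mathbf y,\lambda}(v).
\end{align*}
The terms with $k>k_1$ total at most $\e^{\lambda_0}(1-\e^{-\lambda_0})^{k_1}\le1/n$. Each $\psi_{\mathbf y,\lambda}$ is $\lambda_0$-regular, because for $v\in[0,1]$ and $|z|<1/(4\lambda_0)$,
\begin{align*}
|1-\e^{-\lambda(v+z)}|\le1-\e^{-\lambda v}+\e^{-\lambda v}|1-\e^{-\lambda z}|\le1.
\end{align*}
The number of these functions used in \eqref{Finf} is at most $\exp(C\ell^2)$. Proposition~\ref{functional} controls all of them at once, and so controls the sum in \eqref{Finf} uniformly in $Q$. This proves \eqref{Ferr}.

By \eqref{Ferr} and \eqref{dual}, $0\le\widehat R_0(D)\le R(D)$ for all $D>\Dm$. Suppose that a maximizer in \eqref{dual} lies in the range of the grid. Rounding it down to $\lambda\in\Lambda$ gives
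\begin{align}\label{Rerr}
R(D)-\widehat R_0(D)\le2\operatorname{pen}(\lambda)+1/n.
\end{align}
For (a), put $\epsilon=D-\Dm$. If $(\log M)/n\le\epsilon\le1$, then \eqref{slope} and \eqref{Rerr} bound the error by $\lesssim\rho(n,1/\epsilon)$. If $\epsilon>1$, then $R(D)=0$. The error is always at most $R(D)\le\log M$, which accounts for the minimum with one and for $\epsilon<(\log M)/n$. For finite alphabets (b) follows from (a). For infinite ones it follows from \eqref{slope}, \eqref{Rerr} and $\min\{1/2,\kappa\}=\min\{1/2,2\gamma\}$. Thus (a) and (b) hold for $\widehat R_0$.

Finally we treat the clipping, for an arbitrary law. Let $P_A$ and $g_A$ be the probability of a grid cell $A$ and the conditional mean of $Z_i$ on it. Let $\widehat P_A$ and $\widehat g_A$ be their empirical versions, with mean zero on empty cells. By Hoeffding's inequality, with probability at least $1-n^{-3}$, both $|\widehat P_A-P_A|$ and $\|\widehat P_A\widehat g_A-P_Ag_A\|$ are at most $C\sqrt{\ell/n}$ for all $A$. The same order of bound follows for $P_A\|\widehat g_A-g_A\|$. The function $\varphi_{Q,\lambda}$ is $\lambda$-Lipschitz with values in $[0,\lambda]$, so for all $\lambda\ge0$,
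\begin{align*}
|\widetilde F(\lambda)-F(\lambda)|\le\lambda\zeta_n,\qquad
\zeta_n=Cn^{-1/4}\sqrt\ell+E\big\|g(X)-E[g(X)\mid[X]]\big\|.
\end{align*}
On $\mathcal P$ the last expectation is at most $Cn^{-\min\{\beta,1\}/(4p)}$, so $\zeta_n\le1/\ell$. The clipping interval then contains $R(D)$ for every $D>\Dm$. Clipping moves $\widehat R_0(D)$ toward $R(D)$ without passing it, which proves (a) and (b).

For an arbitrary law and any $\delta\in(0,1]$, that expectation is at most
\begin{align*}
2\delta+\sum_{y\in\mathcal Y_\delta}E\big|\bar d(X,y)-E[\bar d(X,y)\mid[X]]\big|.
\end{align*}
The sum tends to zero by martingale convergence, so $\zeta_n\to0$. By the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{align*}
R(D+1/\ell+\zeta_n)\le\widehat R(D)\le R(D-1/\ell-\zeta_n)\qquad\text{whenever }D>\Dm+1/\ell+\zeta_n.
\end{align*}
Since $R$ is uniformly continuous on every closed half-line in $(\Dm,\infty)$, part (c) follows.
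\end{proof}

In part (a) the estimator does not know $\Dm$, and its output is a simultaneous lower confidence bound for the whole curve. Part (c) extends to any standard Borel observation space, since such a space embeds measurably in $[0,1]$ without changing the iRDF.

\section{Lower Bound for Binary Classification}
We now show that Theorem~\ref{upper} cannot be improved beyond logarithmic factors, even at a single distortion level known in advance.

\begin{thm}\label{lower}
Let $S,Y\in\{-1,1\}$ with Hamming distortion. There is $\epsilon_0=\epsilon_0(p,\beta,B)>0$ such that, for all large $n$ and all $0<\epsilon\le\epsilon_0$, some level $D$ satisfies
\begin{align*}
\inf_{\widehat R}\ \sup_{P\in\mathcal P:\ \Dm(P)\le D-\epsilon}
P^{\otimes n}\Big(|\widehat R-R(D)|\ge c\,\ell^{-C}\min\{1,\rho(n,1/\epsilon)\}\Big)\ge\frac13.
\end{align*}
The infimum is over all estimators, including randomized ones.
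\end{thm}

\begin{proof}
At $\epsilon=n^{-\gamma/(1+2\gamma)}$ the third term of $\rho(n,1/\epsilon)$ equals one, and decreasing $\epsilon$ enlarges the set of laws. So we may assume $\epsilon\ge n^{-\gamma/(1+2\gamma)}$. All three terms are then at most one, and it suffices to obtain the largest as a lower bound. We give a common reduction and then choose priors for each term.

\emph{1) Reduction to testing.} Write $\theta(x)=E[S\mid X=x]$, so that $\bar d(x,y)=(1-y\theta(x))/2$. If $\theta(X)$ has a symmetric law, the uniform $Q$ is optimal in \eqref{var} by convexity. With $z=1-2D$ and $u=\lambda/2$, we get
\begin{align}\label{bin}
R(D)=\max_{u\ge0}[uz-\Psi(u)],\qquad\Psi(u)=E\log\cosh(u\theta(X)),\qquad D-\Dm=\frac{E|\theta(X)|-z}2.
\end{align}
Put $\alpha=30\epsilon$. We will choose an integer $K\ge1$, a mass $\mu\le1/2$ and an amplitude $a$ with
\begin{align}\label{adm}
a\le c_0K^{-\gamma},\qquad\mu a\le\epsilon,
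\end{align}
where $c_0\le1$ is a small constant. The law of $X$ has two anchor atoms and $K$ triples of atoms. The anchors have mass $(1-\mu)/2$ each and carry the values $\theta=\pm\alpha$. Triple $j$ has masses $(\mu/K)(\omega_j/2,\omega_j/2,1-\omega_j)$ and carries the values $(\theta_j,-\theta_j,0)$, where $\omega_j\in[0,1]$ and $|\theta_j|\le a$.

Place the anchors at fixed points in one half of the cube, and the other atoms on a grid with spacing of order $K^{-1/p}$ in the other half. Extend $\theta$ by disjoint rescaled copies of a smooth bump. By \eqref{adm}, the law belongs to $\mathcal P$ if $c_0$ and $\epsilon_0$ are small.

Under hypothesis $b\in\{0,1\}$, draw the pairs $(\omega_j,\theta_j)$ independently from a prior $\pi_b$. The mean of $\Psi$ is
\begin{align*}
\Psi_b(u)=(1-\mu)\log\cosh(u\alpha)+\mu E_{\pi_b}[\omega\log\cosh(u\theta)].
\end{align*}
Let $u_0=1/\alpha$. Exchanging the priors if necessary, assume $\Delta=\Psi_0(u_0)-\Psi_1(u_0)\ge0$. Choose $D$ by $z=\Psi_0'(u_0)$. For every realization,
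\begin{align*}
E|\theta(X)|-z\ge(1-\mu)\alpha(1-\tanh1)-\mu a\ge2\epsilon.
\end{align*}
Hence $D\ge\Dm+\epsilon$, and by \eqref{slope} the maximum in \eqref{bin} is attained in $[0,1/\epsilon]$.

Put $R_*=u_0z-\Psi_0(u_0)$ and $\xi=\sup_{0\le u\le1/\epsilon}|\Psi(u)-\Psi_b(u)|$. Under hypothesis $0$, convexity of $\Psi_0$ gives $R(D)\le R_*+\xi$. Under hypothesis $1$, taking $u=u_0$ gives $R(D)\ge R_*+\Delta-\xi$. The random part of $\Psi'(u)$ is $\mu$ times an average of $K$ independent variables bounded by $ua^2$, so
\begin{align}\label{xi}
E\xi\le\int_0^{1/\epsilon}E|\Psi'(u)-\Psi_b'(u)|\,\mathrm du\le\mu K^{-1/2}(a/\epsilon)^2.
\end{align}
Suppose that $E\xi=o(\Delta)$ under both hypotheses, and that the two mixture laws of the data are within total variation $1/4$. Compare an estimator with the threshold $R_*+\Delta/2$. Under one hypothesis this test errs with probability at least $3/8$. It follows that, for some law in the family, $|\widehat R-R(D)|\ge\Delta/4$ with probability at least $3/8-o(1)\ge1/3$. All $o(\cdot)$ terms below are uniform in $\epsilon$.

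To bound total variation, condition on the anchor or triple into which each sample falls. This allocation is independent of the pairs $(\omega_j,\theta_j)$. Given the allocation, different triples are independent and the anchors carry no information. Let $m_j$ be the number of samples in triple $j$.

If $\omega\equiv1$, only the first two atoms of a triple occur, and they are equally likely. After reversing the labels at the second atom, the labels are i.i.d.\ signs with mean $\theta_j$, independent of the atoms. Let $f_b$ be the mixture density of $m$ such signs relative to the uniform law. Orthonormality of the products of signs gives
\begin{align}\label{walsh}
\|f_0-f_1\|_{L^2}^2=\sum_{k=1}^m\binom mk\big(E_{\pi_0}\theta^k-E_{\pi_1}\theta^k\big)^2.
\end{align}

\emph{2) The first term.} Take $K=1$, $\mu=1/2$, $a=\epsilon$ and $\omega\equiv1$. Let the priors be point masses at $\theta=\epsilon$ and $\theta=\epsilon-cn^{-1/2}\ge\epsilon/2$. Then $\xi=0$, and $\Delta$ is of order $n^{-1/2}/\epsilon$. The relative entropy between the samples is $O(c^2)$, so Pinsker's inequality gives the required total variation bound for small $c$.

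\emph{3) The second term when $\gamma\ge1/4$.} Take $K=\lceil n^{2/(1+4\gamma)}\rceil\le n$, $\mu=1/2$, $a=cK^{-\gamma}$ and $\omega\equiv1$. Then $a$ is of order $n^{-\kappa/2}$ and \eqref{adm} holds. Let $\theta=\pm a$ with a fair sign under one prior, and $\theta=0$ under the other. Then $\Delta$ is of order $(a/\epsilon)^2$, that is, of order $n^{-\kappa}/\epsilon^2$. By \eqref{xi}, $E\xi=o(\Delta)$. By \eqref{walsh}, the conditional $\chi^2$ divergence satisfies
\begin{align*}
1+\chi^2\le\prod_j\cosh(m_ja^2)\le\exp\Big(\frac{a^4}2\sum_jm_j^2\Big).
\end{align*}
Since $a^4E\sum_jm_j^2\le2a^4n^2/K\le2c^4$, Markov's inequality shows that the total variation is at most $1/4$ for small $c$.

For the remaining cases let $H=\lceil\ell\rceil$, and let $G_h$ be a $\mathrm{Binomial}(2h,1/2)$ variable minus $h$. It is a sum of $h$ independent steps equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Conditioning on all but one step gives
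\begin{align}\label{diff}
E[(-1)^{G_h}f(G_h)]=-\tfrac14E\big[(-1)^{G_{h-1}}\big(f(G_{h-1}+1)-2f(G_{h-1})+f(G_{h-1}-1)\big)\big].
\end{align}
By iteration, $E[(-1)^{G_H}f(G_H)]=0$ for every polynomial $f$ of degree less than $2H$. Also $\Pr(G_h=0)\ge1/(2h+1)$.

\emph{4) The second term when $\gamma<1/4$.} Take $K=n$, $\mu=1/2$ and $a=c_0n^{-\gamma}\le\epsilon$. Draw $T\in\{1,\dots,H\}$ with probabilities $\Pr(G_H=t)/(\Omega t^2)$, where $\Omega\le1$ is the normalizing constant, and put $\omega=T^2/H^2$. Under $\pi_b$, let $\theta=\pm a$ with an independent fair sign if $T$ has parity $b$, and let $\theta=0$ otherwise. By symmetry of $G_H$ and the polynomial identity,
\begin{align}\label{mom}
E[(-1)^T\omega^r]=0\quad(2\le r\le H),\qquad
E[(-1)^T\omega]=-\frac{\Pr(G_H=0)}{2\Omega H^2}.
\end{align}
The second equality gives $\Delta\ge cH^{-3}(a/\epsilon)^2\gtrsim n^{-\kappa}/\epsilon^2$, and \eqref{xi} gives $E\xi=o(\Delta)$.

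The probability of any sequence of $m$ observations in a triple is a polynomial of degree at most $m$ in $(\omega,\omega\theta)$. Every monomial $\omega^i(\omega\theta)^k$ with $i+k\le H$ has the same mean under both priors. For $k=0$ this holds because the law of $\omega$ is common, for odd $k$ by symmetry, and for even $k\ge2$ by \eqref{mom}. The total variation is therefore at most $\Pr(\max_jm_j>H)\le n/H!=o(1)$.

\emph{5) The third term.} We need this term only when it exceeds the first, that is, when $\epsilon\le n^{-\gamma/(2+2\gamma)}$. Take $\omega\equiv1$ and
\begin{align*}
a=2H^2\alpha,\qquad K=\lfloor(c_0/a)^{1/\gamma}\rfloor,\qquad\mu=\min\Big\{\frac\epsilon a,\frac K{2na^2}\Big\}.
\end{align*}
Then \eqref{adm} holds, $K\le n$, and both $K$ and $1/a$ exceed a positive power of $n$. Since the third term is at most one, $\mu\gtrsim\epsilon^{-2-1/\gamma}/n$.

Under $\pi_b$ let $\theta=aG_H/H$, conditioned on $G_H$ having parity $b$. Each parity has probability $1/2$, so the priors share all moments of order less than $2H$. By \eqref{diff} with $f(x)=|x|$, their means of $|G_H|$ differ by $\Pr(G_{H-1}=0)\ge1/(2H)$. Now $u_0\theta=2HG_H$ and $0\le|x|-\log\cosh x\le\log2$. Hence $\Delta\ge(1-\log2)\mu$, and \eqref{xi} gives $E\xi\le C\mu H^4K^{-1/2}=o(\Delta)$.

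Each $m_j$ has mean at most $1/(2a^2)$. By Chernoff's bound, $\max_jm_j\le a^{-2}$ with probability $1-o(1)$. On that event \eqref{walsh} is at most $4\sum_{k\ge2H}1/k!\le8/(2H)!$ for every triple. The total variation is thus at most $o(1)+K\sqrt{2/(2H)!}=o(1)$, which completes the proof.
\end{proof}

\section{Conclusion}
We have determined, up to logarithmic factors, how accurately the iRDF can be estimated from data as a function of the sample size and the distance to the Bayes risk. The result covers every H\"older exponent, every dimension and every distribution of the observation, and the estimator stays strongly consistent when smoothness fails. The construction is designed for analysis: it requires bounded distortion, uses $\beta$ and $B$, and has logarithmic factors that we have not optimized. The sharp dependence on the gap for continuous reproduction alphabets remains open, as does the question of whether a trained network can attain the rate \eqref{rho}.

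\end{document}
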